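# The lifetime of causal webs on finite regular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When nodes can fire spontaneously, cascades of activity merge into larger avalanches called causal webs. On the infinite directed $k$-regular tree these percolate across a critical line found by Korchinski, Orlandi, Son and Davidsen. On a finite network every web eventually ends, and we ask when. Fix $k\ge3$ and a spontaneous activation probability $0<p<1/(2k-1)$. Let $\delta$ measure the distance to the critical line, and assume $|\delta|\le(\log N)^{-9}$. For a random directed $k$-regular network with $N$ nodes, we prove that with high probability the median time until all current webs have ended is of order $N^{1/5}$ in the window $|\delta|=O(N^{-2/5})$. It is of order $|\delta|^{-1/2}\log(N|\delta|^{5/2})$ below the window and $\delta^{-1/2}\exp[\Theta(N\delta^{5/2})]$ above it. The upper bounds hold on every directed $k$-regular network. On the random network, the threshold for a web to span a run of length $N^a$, $a>1/5$, is therefore shifted by order $(\log N/N)^{2/5}$, and not by the $N^{-1/3}$ of mean-field percolation.

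## I. Introduction

Avalanche statistics are a standard test for criticality in neural systems [1]. If neurons also fire spontaneously, a large system is never silent, and avalanches have to be separated using the network. The resulting space-time clusters are the causal webs of Ref. [2].

Korchinski *et al.* [3] studied causal webs in a minimal spreading model. They computed the critical line on the directed $k$-regular tree and found the exponents of undirected percolation along it. They also simulated networks of $N$ nodes, where a web that grows with the length of the run appears only beyond an effective critical point $q_c(N)$. Writing $q_c(N)-q_c\sim N^{-1/\bar\nu}$, they measured $1/\bar\nu=0.36(2)$ and compared it with $1/3$, the exponent of percolation on a random regular graph [4].

A web, however, lives on the network multiplied by the time axis. For finite $N$ this is a one-dimensional system, so every web is finite. The effective critical point is then decided by a question that Ref. [3] does not ask: how long can a web last on $N$ nodes? We answer it below, inside and above the critical window, and the answer gives the exponent $2/5$.

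That cylinders and cubes have different finite-size exponents above the upper critical dimension goes back to Brézin's work on spin models [5]. The closest rigorous results we know concern independent percolation with diverging degree. Lalley [6] showed that a critical epidemic on a line of villages of size $N$ departs from its branching approximation when $N^{2/5}$ infected individuals are spread over $N^{1/5}$ villages. Mountford, Vares and Xue [7] showed that critical lines with interaction range $N$ begin to percolate when coupled with probability of order $N^{-2/5}$.

The exponents $1/5$ and $2/5$ thus appear in those papers, which work at the critical scale. Here the network is sparse and frozen in time, and the states of sites are dependent. We also obtain the lifetime on both sides of the window, including its exponential growth, and our upper bounds need no randomness, expansion or girth.

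## II. Results

### A. Model

A *network* is a directed multigraph on $N$ nodes with all in-degrees and out-degrees equal to $k\ge3$. The *random network* is uniform among those without loops or multiple edges. "With high probability" refers to this choice as $N\to\infty$. The symbol $\mathbb P$ refers to the dynamics on a fixed network.

The space-time graph $\mathbb G$ has *sites* $(i,t)$, $t\in\mathbb Z$, and a *link* $(i,t)\to(j,t+1)$ for every edge $i\to j$. The sites at time $t$ form *layer* $t$. Independently, each site is a *seed* with probability $p$ and each link is *open* with probability $q$. A site is *active* if it is a seed or is reached from one by an open directed path.

A site with $m$ active parents is then active with probability $1-(1-p)(1-q)^m$, so this is the stationary process of Ref. [3]. A *web* is a connected component of active sites. All links between active sites count, open or not, and their direction is ignored.

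Let $\Phi\in(0,1)$ solve $\Phi=1-(1-p)(1-q\Phi)^k$, and set

$$
\pi_j=1-(1-p)(1-q)^j(1-q\Phi)^{k-j},
$$

$$
\sigma=k\pi_1,\qquad \mu=(k-1)\sqrt{\pi_0\pi_2},\qquad \delta=\sigma+\mu-1 .
$$

In the notation of Ref. [3], $\mu^2=(k-1)\sigma\sigma_m/k$, so their critical line is $\delta=0$.

Fix $0<p<1/(2k-1)$. Then $\delta$ is smooth in $q$ with positive derivative, and it is negative at $q=0$. Since $\pi_1>q$, its zero $q_c$ lies in $(0,1/k)$. Throughout, $q$ lies in a small fixed neighbourhood of $q_c$, so that $\delta\asymp q-q_c$ and $kq$ is bounded away from $1$. Positive constants $c,C$ depend only on $k$ and $p$ and may change from line to line. We write $\delta_\pm=\max(\pm\delta,0)$.

The *lifetime* $\mathcal L$ is the largest $t\ge0$ such that one web meets both layer $0$ and layer $t$, or $0$ if there is none. Its median is

$$
T=\min\{t:\mathbb P(\mathcal L\le t)\ge1/2\}.
$$

### B. Lifetime and finite-size scaling

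**Theorem 1.** *Let $q=q_N$ satisfy $|\delta|\le(\log N)^{-9}$, and put $M=N|\delta|^{5/2}$. For large $N$:*

1. *If $\delta<0$ and $M\ge2$, then $c|\delta|^{-1/2}\log M\le T\le C|\delta|^{-1/2}\log M$.*
2. *If $M\le2$, then $cN^{1/5}\le T\le CN^{1/5}$.*
3. *If $\delta>0$ and $M\ge2$, then $c\,\delta^{-1/2}e^{cM}\le T\le C\delta^{-1/2}e^{CM}$.*

*The upper bounds hold on every network. The lower bounds hold with high probability on the random network.*

For a run of length $t_N$, define the effective critical point by $q_c(N)=\inf\{q:T\ge t_N\}$. Since $T$ increases with $q$ and $\delta^{-1/2}=(N/M)^{1/5}$, we can apply part 3 with $M$ a small and a large multiple of $\log(t_N/N^{1/5})$. This gives the shift.

**Corollary 2.** *If $CN^{1/5}\le t_N\le e^{\sqrt N}$, then with high probability on the random network*

$$
q_c(N)-q_c\asymp\left(\frac{\log(t_N/N^{1/5})}{N}\right)^{2/5}.
$$

*The lower bound holds on every network.*

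### C. Spanning probabilities

Theorem 1 rests on two matching estimates.

**Theorem 3.** *On every network, for all integers $h\ge C$ with $\delta\le c/h^2$,*

$$
\mathbb P(\mathcal L<2h)\ge\exp\!\big(-CNh^{-5}e^{-ch\sqrt{\delta_-}}\big).
$$

**Theorem 4.** *Let $q=q_N$ satisfy $|\delta|\le(\log N)^{-9}$, and let $h=h_N\ge(\log N)^4$ be an integer. With high probability on the random network:*

*(a) if $\delta\le c/h^2$, then $\mathbb P(\mathcal L<h)\le C\exp\big(-cNh^{-5}e^{-Ch\sqrt{\delta_-}}\big)$;*

*(b) if $\delta>0$, then $\mathbb P(\mathcal L<t)\le C(1+t\sqrt\delta)\,e^{-cN\delta^{5/2}}$ for all $t\geq 0$.*

For Theorem 3, we show that a web on any network is dominated by a web on the tree (Appendices A and B). We then block a fraction $\eta$ of the middle layer and lower $\eta$ from $1$ to $0$ (Appendix C). Unblocking one of the $N$ sites matters only if it joins two long webs, each of which costs $h^{-2}$. Blocking suppresses such webs once $\eta\gg1/h$. These factors multiply to $Nh^{-5}$.

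For Theorem 4, we grow webs on the tree and wrap them randomly onto the network (Appendix D). Expansion limits the loss from overlaps, even though the same edges are reused for an exponentially long time.

*Proof of Theorem 1.* For the upper bound in part 1, apply Theorem 3 with $h$ a large multiple of $|\delta|^{-1/2}\log M$.

For the other upper bounds, let $h$ be a small multiple of $\min(N^{1/5},\delta_+^{-1/2})$, so that $M'=N/h^5\asymp\max(1,M)$. Consider $B$ consecutive periods, each made of a gap of $r$ steps followed by a slab of $2h$ steps. The events that a slab is spanned using only the seeds of its own period are independent. By Theorem 3, each has probability at most $1-e^{-CM'}$. Earlier seeds matter only if an open path crosses the gap. Hence

$$
\mathbb P\big(\mathcal L\ge B(2h+r)\big)\le\exp(-Be^{-CM'})+BN(kq)^r .
$$

This is below $1/2$ for $B=\lceil2e^{CM'}\rceil$ and $r$ a large multiple of $M'+\log N$. Since $h\ge\log N$, we obtain $T\le Che^{CM'}$.

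For the lower bounds in parts 1 and 2, apply Theorem 4(a) with $h$ a small multiple of $|\delta|^{-1/2}\log M$ and of $N^{1/5}$, respectively. Part 3 follows from Theorem 4(b) when $M$ exceeds a large constant. For smaller $M$ it follows from part 2 and monotonicity in $q$. ∎

## III. Discussion

### A. Comparison with simulations

Ref. [3] measured a duration exponent $\alpha\approx7$ on the infinite tree. Heuristically, if webs of duration $t$ occur at rate $t^{-\alpha}$ per site, then about $Nh^{2-\alpha}$ of them cover a given interval of length $h$. For $\alpha=7$ this is the quantity $Nh^{-5}$ in Theorems 3 and 4.

The function $(\log N/N)^{2/5}$ has local decay exponent $\frac25(1-1/\log N)$, which runs from about $0.36$ to $0.38$ for $10^4\le N\le10^7$. This is close to the measured $0.36(2)$. The agreement is only suggestive. That value came from a collapse of the giant fraction and the susceptibility at small $p$, and we prove no scaling form for those observables.

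### B. Limitations

Our constants are not uniform as $p\to0$, so the crossover to directed percolation is not covered. We do not treat heterogeneous degrees. We also do not identify a limit law for $\mathcal L/N^{1/5}$ or the constant in the exponential.

## IV. Conclusions

On a random regular network with fixed spontaneous activity, the near-critical lifetime of causal webs is governed by the variable $N|\delta|^{5/2}$. At criticality it is of order $N^{1/5}$, and no wiring with the same degrees does better by more than a constant factor. A finite-size analysis of spanning webs should therefore use the exponent $2/5$ and account for the length of the recording.

## Appendix A: Webs on the tree

Let $\mathbb T$ be the tree in which each vertex has $k$ parents and $k$ children, with time increasing by one from parent to child. It is the universal cover of each component of $\mathbb G$. The *label* of a vertex or site consists of its seed bit and the bits of its incoming links.

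Each vertex of $\mathbb T$ is active with probability $\Phi$. A finite connected set $S$ is entirely active with probability $\prod_{z\in S}\pi_{j(z)}$, where $j(z)$ counts the parents of $z$ in $S$. This holds because the parents outside $S$ have independent states.

Walking away from a root, give a vertex type $+$ or $-$ according to whether it is entered forward or backward in time. The two sides of a link interact only through the state of its earlier endpoint. The web is therefore a two-type Galton–Watson tree, as in Ref. [3], with mean offspring numbers

$$
m_{++}=m_{--}=\sigma,\qquad m_{+-}=(k-1)\pi_0\pi_2/\pi_1,\qquad m_{-+}=(k-1)\pi_1 .
$$

Let $s_n=\pm1$ be the Markov chain that keeps its sign with probability $\sigma/(1+\delta)$, and let $t_{n+1}=t_n+s_{n+1}$. Choose weights with $w_+/w_-=\sqrt{m_{+-}/m_{-+}}$ and $\min w_\pm=1$. The expected number of descendants whose line has types $s_0,\dots,s_n$ is

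$$
(1+\delta)^n\,\frac{w_{s_0}}{w_{s_n}}\;\mathbb P(s_1,\dots,s_n\mid s_0). \tag{A1}
$$

Since $\pi_j$ is concave in $j$, we have $\mu<\sigma$. Put $b=(\sigma-\mu)/(2\mu)$ and $\xi_n=t_n+bs_n$. The increment of $\xi_n$ is $s_n$ if the sign is kept and $-(\sigma/\mu)s_n$ otherwise. Thus $\xi_n$ is a martingale with conditional variance $v=\sigma/\mu$.

Let $\tau$ be the first $n$ with $|t_n|=h$. Let $V_t$ count the $n<\tau$ with $t_n=t$, and put $g(\varepsilon)=\mathbb E(1+\varepsilon)^\tau$.

**Lemma 5.** *Fix $\varphi<\pi/2$. Let $h$ be large, $|t_0|<h$, $|\varepsilon|$ small and $h\sqrt{2\varepsilon_+/v}\le\varphi$. Constants may depend on $\varphi$.*

*(a) We have $g(\varepsilon)\le C$. If $|t_0|\le h/2$, then $ce^{-Ch\sqrt{\varepsilon_-}}\le g(\varepsilon)\le Ce^{-ch\sqrt{\varepsilon_-}}$.*

*(b) If $t_0=1$, $h\to\infty$ and $h\sqrt{2\varepsilon_+/v}\to\varphi$, then $\liminf g(\varepsilon)\ge1/\cos\varphi$.*

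*(c) Each $V_t$ is dominated by a geometric variable of mean $Ch$. For $0\le\eta\le1$,*

$$
\mathbb E(1-\eta)^{V_0}\le C\,\frac{1+|t_0|}{1+\eta h}.
$$

*Proof.* By Taylor's formula, one step multiplies $\cos(\omega\xi_n)$ in conditional mean by $1-v\omega^2/2+O(\omega^3)$, provided $|\omega\xi_n|$ stays below and away from $\pi/2$. For $\cosh(\omega\xi_n)$ the factor is $1+v\omega^2/2+O(\omega^3)$. Also $|\xi_\tau|=h+b$.

For $\varepsilon\ge0$, stop $(1+\varepsilon)^n\cos(\varphi'\xi_n/h)$ at $\tau$. For $\varphi<\varphi'<\pi/2$ it is a positive supermartingale, which gives $1\le g\le C$. For $\varphi'<\varphi$, in the setting of (b), it is a submartingale dominated by $(1+\varepsilon)^\tau$. This gives (b).

For $\varepsilon<0$, use $(1+\varepsilon)^n\cosh(\omega\xi_n)$. It is a supermartingale for $\omega=\sqrt{|\varepsilon|/v}$ and a submartingale for twice that value. This completes (a).

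By optional stopping, a walk that has just stepped from $t$ to $t+1$ reaches $h$ before returning to $t$ with probability $(1+2b)/(h-t+2b)$. The same holds symmetrically for downward steps. So each visit to $t$ is the last with probability at least $c/h$, and each visit to $0$ is the last with probability at most $C/h$. Likewise $\mathbb P(V_0=0)\le C|t_0|/h$. Therefore $\mathbb E(1-\eta)^{V_0}\le\min\{1,\,C|t_0|/h+C/(\eta h)\}$. ∎

The next bound is classical for single-type branching random walks; see Ref. [9]. We prove the version needed here.

**Lemma 6.** *If $\delta\le r^{-2}$, the descendants of a web vertex at time $0$ reach time $r$ or $-r$ with probability at most $C/r^2$.*

*Proof.* As a function of the starting time and type, this probability is the minimal solution of $f=\Psi f$ on $|t|<r$ with $f=1$ at $|t|=r$. Here $\Psi f=1-\mathbb E\prod(1-f)$, the product running over offspring. At least two children join the web independently, each with probability $\pi_1$. So for $0\le f\le1$,

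$$
\Psi f(t,s)\le\sum_{s'}m_{ss'}f(t+s',s')-\pi_1^2f(t+1,+)^2 .
$$

Take $\kappa$ large; we may assume $r\ge\sqrt\kappa$. Put $R=r+\sqrt\kappa/2$ and

$$
F(x)=\frac{\kappa}{(R-x)^{2}}+\frac{\kappa}{(R+x)^{2}},\qquad \tilde f(t,s)=w_sF(t+bs),\qquad f=\min(1,\tilde f).
$$

Then $f=1$ at $|t|=r$, and $F$ changes by at most a factor $2$ over one step. Moreover $F''\le6F^2/\kappa$ and $\delta F\le CF^2/\kappa$. By (A1) and the martingale property,

$$
\sum_{s'}m_{ss'}\tilde f(t+s',s')\le\tilde f(t,s)+C\tilde f(t,s)^2/\kappa .
$$

Where $\tilde f(t,s)<1$, we have $f(t+1,+)\ge c\tilde f(t,s)$. Hence $\Psi f\le f$ for large $\kappa$, and the probability is at most $f(0,s)\le C\kappa/r^2$. ∎

## Appendix B: Domination by the tree

Benjamini and Schramm [8] showed that an independent percolation cluster can be lifted to a covering graph. We follow their idea. Because activity is dependent, the order of exploration needs care.

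We allow each site of layer $0$, in $\mathbb G$ and in $\mathbb T$, to be *blocked* independently with probability $\eta$. A blocked site is inactive and transmits nothing.

**Lemma 7.** *For any network and any site $x$, there is a coupling in which the web of $x$ maps injectively, preserving time, into the web of a vertex of $\mathbb T$ above $x$.*

*Proof.* We visit sites of $\mathbb G$, give each one a lift in $\mathbb T$, and mark it *on* or *off*. There are two routines.

**Test$(y)$.** If $y$ is blocked, mark it off. Otherwise, if it is a seed, mark it on. Otherwise, read in turn the links $z\to y$ whose tail is still unvisited. When one is open, lift $z$ across it and run Test$(z)$. If $z$ is marked on, mark $y$ on and stop. If the links run out, mark $y$ off.

**Spread.** While an unread link leads from an on site to an unvisited site $y$, read it. If it is open, lift $y$ across it, and mark $y$ off if it is blocked and on otherwise.

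Both routines terminate almost surely, since $kq<1$. Run Test$(x)$ and Spread. Then repeatedly take the longest-waiting unvisited neighbour $y$ of an on site, lift it across the connecting link, and run Test$(y)$ and Spread.

On sites are clearly active and belong to the web of $x$. We check by induction that off sites are inactive. Suppose Test$(y)$ skips a link $z\to y$ because $z$ was already visited. Sites whose tests are unfinished are no earlier than $y$, so $z$ is already marked. If $z$ is off, it cannot activate $y$. If $z$ is on, it was marked before the current outermost test began, because the first on mark ends all nested tests. The preceding Spread then found the link closed. Hence all marks are correct, and the on sites exhaust the web of $x$.

Each bit of $\mathbb G$ is read at most once. When it is read, copy it to the corresponding bit at the lift in use. Distinct bits go to distinct bits, and each destination is chosen before the value is seen. Filling in the rest of $\mathbb T$ independently therefore gives the product law. The lifts of the on sites are connected, and the copied bits make them active. ∎

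## Appendix C: Proof of Theorem 3

Use the blocked model, with law $\mathbb P_\eta$. Let $R_a$ be the event that the web of the site $a$ meets layer $h$ or $-h$. We claim that for $|t(a)|\le h/5$,

$$
\mathbb P_\eta(R_a)\le Ch^{-2}e^{-ch\sqrt{\delta_-}}\left(\frac{1+|t(a)|}{1+\eta h}\right)^{3/4}. \tag{C1}
$$

By Lemma 7 we may work on $\mathbb T$. There $R_a$ implies that the web of the model without blocking contains a path to time $\pm h$ that avoids the blocked vertices. Sum over the first step of this path and over its first vertex at time $\pm\lceil h/2\rceil$. Equation (A1) and Lemma 6 give the bound

$$
Ch^{-2}\max\mathbb E\big[(1+\delta)^\tau(1-\eta)^{V_0}\big].
$$

Here $\tau$ refers to $\lceil h/2\rceil$, and the maximum is over the first step. Hölder's inequality with exponents $4$ and $4/3$, followed by Lemma 5, proves (C1).

Let $\mathcal A$ be the event that no web meets both layers $-h$ and $h$, and put $f(\eta)=\mathbb P_\eta(\mathcal A)$. Then $f(1)=1$, and $f(0)=\mathbb P(\mathcal L<2h)$ by stationarity. For $x$ in layer $0$, let $\mathcal A^x$ and $\mathcal A_x$ be the events that $\mathcal A$ holds when $x$ is set to blocked and to unblocked, respectively.

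We use three standard facts about product measures [10]. Harris' inequality says that an increasing and a decreasing event are negatively correlated. The BK inequality bounds the probability that increasing events occur on disjoint finite sets of bits by the product of their probabilities. Russo's formula gives

$$
f'(\eta)=\sum_x\mathbb P_\eta(\mathcal A^x\setminus\mathcal A_x).
$$

Let $\mathcal C$ be the set of sites reached from $x$ by open directed paths, including $x$. Let $E_x$ be the event that at least one of the following holds:

- $\mathcal C$ reaches a time at least $h/6$.
- There are sites $z,z'$ before time $h/6$, with neighbours $a,a'$, such that $\{z,z'\in\mathcal C\}$, $R_a$ and $R_{a'}$ occur disjointly. The last two events are evaluated with $x$ blocked.

The event $E_x$ is increasing in seeds, open links and unblocked sites.

We show that $\mathcal A^x\setminus\mathcal A_x\subset E_x$. Let $S$ be the set of sites that become active when $x$ is unblocked. Each is reached from $x$ by an open path inside $S$. Suppose the first alternative fails, and take an active path from layer $-h$ to layer $h$ with $x$ unblocked. It must meet $S$. Let $z,z'$ be its first and last sites in $S$, let $a$ precede $z$, and let $a'$ follow $z'$.

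With $x$ blocked, the webs of $a$ and $a'$ reach $-h$ and $h$, so on $\mathcal A^x$ they are distinct. The events $R_a$ and $R_{a'}$ are witnessed by bits inside these two webs, and $\{z,z'\in\mathcal C\}$ by links inside $S$. The three witnesses are disjoint, as required.

The BK inequality and (C1) now give

$$
\mathbb P_\eta(E_x)\le(kq)^{h/6}+\frac{Ce^{-ch\sqrt{\delta_-}}}{h^4(1+\eta h)^{3/2}}\;\mathbb E\Big[\Big(\sum_{z\in\mathcal C}(2+t(z))\Big)^2\Big].
$$

The expectation is bounded, since $t(z)\le|\mathcal C|$ and $|\mathcal C|$ is dominated by the size of a subcritical binomial branching process. In particular $\mathbb P_\eta(E_x)\le1/2$ for large $h$.

By Harris' inequality, $\mathbb P_\eta(\mathcal A^x\setminus\mathcal A_x)\le\mathbb P_\eta(\mathcal A^x)\mathbb P_\eta(E_x)$. It follows that $\mathbb P_\eta(\mathcal A^x)\le2\mathbb P_\eta(\mathcal A_x)\le2f(\eta)$. Thus $f'\le2f\sum_x\mathbb P_\eta(E_x)$. Since $\int_0^1(1+\eta h)^{-3/2}\,d\eta\le2/h$, integration yields

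$$
-\log f(0)\le CNh^{-5}e^{-ch\sqrt{\delta_-}}. \qquad ∎
$$

## Appendix D: Proof of Theorem 4

### 1. One exploration on the tree

The *cone* of a vertex $e\in\mathbb T$ is the union of the $k$ branches behind its children. Measure time from $e$, and declare $e$ active. We define the following subsets of the cone.

- $W$ consists of the vertices joined to $e$ by an active path on which all vertices but the last have $|t|<h$.
- The *exits* are the vertices of $W$ at time $h$. Their number is $Y$.
- $D(z)$ consists of $z$ and the vertices with an open directed path to $z$. Its labels determine the state of $z$.
- $X$ is the union of the $D(z)$ over all $z$ adjacent to $e$ or to a vertex of $W$ with $|t|<h$.
- The *certificate* $K(e')$ of an exit $e'$ is the union of the $D(z)$ over the vertices $z\ne e$ of the path from $e$ to $e'$.

All these sets can be found by reading the labels of $X$ one at a time, and no others. The set $X\cup\{e\}$ is connected and lies at times at most $h$. So the cones of the exits are disjoint and unread.

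By (A1), $\mathbb EY=\sigma\,\mathbb E[(1+\delta)^\tau;\,t_\tau=h]$ for the walk started at $(1,+)$. This walk reaches the mirror state $(-1,-)$ in two steps with probability at least $c$. Hence $\mathbb EY\ge c\,g(\delta)$, with $c$ independent of $\varphi$. By Lemma 5(b) we can fix $\varphi<\pi/2$ such that, for small $\delta>0$,

$$
\mathbb EY\ge8\quad\text{when}\quad h=\big\lfloor\varphi\sqrt{v/(2\delta)}\big\rfloor. \tag{D1}
$$

From now on assume $h\sqrt{2\delta_+/v}\le\varphi$ and $h\ge(\log N)^4$. Put $\rho=\min(1,\mathbb EY/8)$. Then $\rho\ge ce^{-Ch\sqrt{\delta_-}}$ by Lemma 5(a).

**Lemma 8.** *Let $1\le r\le h$.*

*(a) We have $\mathbb EY\le C$, $\mathbb EY^2\le Ch^2$ and $\mathbb E|X|\le Ch^2$.*

*(b) The expected number of pairs $(e',a)$ with $e'$ an exit and $a\in K(e')$ is at most $Ch^2$. It is at most $Ch$ if the time of $a$ is prescribed, at most $Ce^{-ch}$ if that time is $-2h$, and at most $Cr$ if $a$ must be within distance $r$ of $e$.*

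*(c) Condition on a given vertex being an exit with certificate $K$. The expected number of vertices of $X$ at a given time is at most $Ch|K|$. The expected number within distance $r$ of $K$ is at most $Cr|K|$.*

*Proof.* Start the branching process from any type and any time in $(-h,h)$, and stop its lines at $\pm h$. By (A1), Lemma 5 and Hölder's inequality, it has on average:

- at most $C$ vertices at times $\pm h$;
- at most $C\,\mathbb E[(1+\delta_+)^\tau V_t]\le Ch$ vertices at any other time $t$;
- at most $Cr$ vertices in its first $r$ generations.

Splitting a pair of exits at its branching point gives $\mathbb EY^2\le C+C\,\mathbb E|W|\le Ch^2$. The same estimates give (b) when $a$ is restricted to the path from $e$ to $e'$.

To treat the other vertices, fix a path $\gamma$ and $z\in\gamma$. Let $B$ be an event determined by the link bits of a branch hanging off $\gamma$ at $z$, including the connecting link. Then

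$$
\mathbb P(\gamma\text{ active},\,B)\le p^{-1}\,\mathbb P(\gamma\text{ active})\,\mathbb P(B). \tag{D2}
$$

Indeed, the event that $\gamma$ would be active if $z$ were a seed contains $\{\gamma\text{ active}\}$, and it is independent of $B$ and of the seed bit of $z$.

Each vertex of $K(e')$ is joined to its nearest vertex on the path by an open directed path. Each vertex of $X$ hangs off a path in $W\cup\{e\}$ by a path that is open and directed except possibly for its last link. By (D2), attachments of length $j$ contribute a factor at most $C(kq)^j$. Summing over $j$ proves (a) and (b). It also bounds by $Ch$ the mean number of vertices of $X$ at a given time, and by $Cr$ the mean number within distance $r$ of the start. These last two bounds hold for a branch of either type, started at any time in the interval.

In (c), the conditioning involves only labels in $K$. The rest of the cone consists of at most $2k(|K|+1)$ branches with unconditioned labels, and no open link leads from these branches into $K$. In each branch, $X$ is thus either empty or obtained by the same construction with the attachment vertex declared active. Summing the last two bounds over the branches proves (c). ∎

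We now truncate the exploration, using an integer $A\ge1$. If it would read more than $Ah^4$ labels, stop at that number and keep no exit. Otherwise keep the exits whose certificates have at most $Ah^2$ vertices and lie above time $-2h$, up to a maximum of $Ah^2$ exits.

Let $\bar Y$ be the number kept. Lemma 8 and the Markov and Cauchy–Schwarz inequalities give

$$
\mathbb EY-\mathbb E\bar Y\le\sqrt{\mathbb EY^2\;\mathbb P(|X|>Ah^4)}+C/A+Ce^{-ch}\le CA^{-1/2}+Ce^{-ch}.
$$

Since $\delta\to0$ and $h\to\infty$, we have $e^{-ch}=o(\rho)$. Fix $A=\lceil C\rho^{-2}\rceil$ so that $\mathbb E\bar Y\ge4\rho$. All explorations below are truncated.

### 2. Wrapping the tree onto the network

Given the image of $e$ in $\mathbb G$, map its cone to $\mathbb G$ as follows. At each vertex, match the remaining outgoing links with those at the image by a uniform bijection, and do the same for the incoming links. These bijections are independent of each other and of the labels.

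Brito, Dumitriu and Harris [11] proved that the second eigenvalue of a uniform simple bipartite $k$-regular graph is at most $2\sqrt{k-1}+o(1)$ with high probability. The directed configuration model has no loops or multiple edges with probability bounded below [12], and conditioned on this it is our random network. Consequently, with high probability, the adjacency matrix has second singular value at most $\lambda k$ for a constant $\lambda<1$. We assume this from now on.

**Lemma 9.** *There is $\ell=\lceil C\log N\rceil$ with the following property. For any path of at least $\ell$ links leading away from $e$, given the image of its first link, its last link lies over any given edge with probability at most $2/(kN)$.*

*Proof.* Let $f$ be the law of the current edge minus the uniform law. Consider the two projections that average over edges with the same head and over edges with the same tail. On functions of mean zero, their product has $\ell^2$ norm at most $\lambda$.

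Let $\Pi$ be the projection for the end at which the walk stands, and put $x=\|f-\Pi f\|$. A step that keeps its direction in time transfers $\Pi f$ isometrically to the departing edges. A reversal produces $\Pi f-(f-\Pi f)/(k-1)$. In both cases the result $f'$ satisfies

$$
\|f'\|^2\le\|f\|^2-\tfrac34x^2=\tfrac14\|f\|^2+\tfrac34\|\Pi f\|^2 .
$$

Moreover $f'$ is within distance $x$ of the range of the projection for the end just left. The next step uses the other projection $\Pi'$, so $\|\Pi'f'\|\le\lambda\|f\|+x$.

If $x\ge(1-\lambda)\|f\|/2$, the first step reduces the norm by a fixed factor. Otherwise the two steps together do. After $C\log N$ steps the norm is at most $1/(kN)$. ∎

### 3. Collisions

A *family* consists of an exploration from a root with a given image, together with the explorations from all its kept exits. The kept exits of these second explorations are its *tips*. Looking two explorations ahead ensures that the certificates of tips are far from the root.

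We also use *initial families*. Here the root is placed uniformly in layer $0$ and its own label is read. If it is a seed, we explore its cone and call the kept exits tips.

For either kind, let $U$ be the set of vertices read and $Z$ the number of tips.

**Lemma 10.** *With high probability the network has the following properties, for both kinds of family and every position of the root.*

*(a) For any fixed set $O$ of sites, the expected number of tips whose certificate has an image meeting $O$ is at most $Ch|O|/N$.*

*(b) The expected number of tips whose certificate contains a vertex with the same image as another vertex of $U$ is at most $CAh^5/N$.*

*Proof.* A vertex in the certificate of a tip lies over any given node with probability at most $2/N$. In an initial family its node is uniform. Otherwise it is at distance more than $h\ge\ell$ from the root, and Lemma 9 applies. Lemma 8(b) and $\mathbb E\bar Y\le C$ give (a).

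For (b), consider triples consisting of a tip, a vertex $a$ of its certificate, and a vertex $a'\in U\setminus\{a\}$. We claim that on average at most $CAh^5$ triples have $t(a)=t(a')$, and at most $CA\ell h^4$ have $\operatorname{dist}(a,a')<2\ell$.

Let $e$ be the vertex from which the tip was explored. For $a'$ in the cone of $e$, both bounds follow from Lemma 8(b,c) and $|K|\le Ah^2$. The part of $U$ outside that cone is independent of the labels in the cone. Its size, summed over $e$, has mean at most $Ah^4\,\mathbb E\bar Y+Ch^2\,\mathbb E\bar Y^2\le CAh^4$, and is at most $1$ in an initial family. A close pair with $a'$ outside the cone has $\operatorname{dist}(a,e)<2\ell$. So Lemma 8(b) gives both bounds in this case too.

Let $z$ be the vertex at which the paths from the root to $a$ and $a'$ separate. If $\operatorname{dist}(a,a')\ge2\ell$, one of the two legs from $z$ has at least $\ell$ links. Condition on the image of the other leg and of the first link of the long one. By Lemma 9, the images of $a$ and $a'$ agree with probability at most $2/N$. They can agree only if $t(a)=t(a')$, so these pairs contribute at most $CAh^5/N$.

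For closer pairs, let $\Lambda$ be the expected number of colliding triples when the root is placed at a uniform node. In a non-initial family, $z$ is at distance at least $h-2\ell\ge\ell$ from the root. By Lemma 9, the law of the link entering $z$ is then at most twice the uniform law. So for any position of the root, close pairs contribute at most $2\Lambda$.

Finally, average $\Lambda$ over the configuration model. Reveal the matching along the link entering $z$ and the fewer than $2\ell$ links between $a$ and $a'$. A collision requires a newly revealed edge to end at a node already seen, which has probability at most $C\ell^2/N$. Thus $\Lambda$ has mean at most $CA\ell^3h^4/N$, also after conditioning on simplicity. Since $\ell^3/h\to0$, Markov's inequality gives $\Lambda\le Ah^5/N$ with high probability. ∎

### 4. Iteration

Fix a network satisfying Lemma 10. With a small constant $\epsilon_0$ to be chosen, put

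$$
Q=\rho^5N/h^5,\qquad n=\lceil\epsilon_0\rho^2N/h^3\rceil .
$$

We may assume $Q\ge1/\epsilon_0$, since otherwise the bounds in Theorem 4 hold by enlarging their prefactor.

We build the configuration on $\mathbb G$ in stages. Whenever a label is read on the tree, copy it to the image site, unless that site already has a label. At the end, label the remaining sites independently. Each copied label is fresh and its destination is chosen without seeing it, so the result has the correct law.

In stage $0$, read the roots of $\lceil4n/p\rceil$ independent initial families. Given the earlier roots, each is a seed on a new site with probability at least $p/2$. Except with probability $e^{-cn}$, we can select $n$ such roots.

In stage $j\ge1$, explore the cones of the $n$ vertices selected in stage $j-1$, which lie at time $(j-1)h$. Call a kept exit *spoiled* if a vertex of its certificate shares its image with another vertex read in stages $0,\dots,j$. Select $n$ unspoiled kept exits if possible, and otherwise stop.

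All labels in the certificate of an unspoiled exit are copied. By induction, its image is an active site of layer $jh$ whose web meets layer $0$.

We claim that, for each $j\ge1$,

$$
\mathbb P(\text{stage }j\text{ is run and has fewer than }\rho n\text{ unspoiled kept exits})\le Ce^{-cQ}. \tag{D3}
$$

For $j=1$ use the initial families. For $j\ge2$, condition on everything up to the end of stage $j-2$, and use the families rooted at the vertices selected then. In either case there are at most $Cn$ independent families, and every kept exit of stage $j$ is one of their tips.

Let $O$ be the image of the set read in stage $j-2$, or the empty set if $j=1$. Certificates in stage $j$ lie above time $(j-3)h$, so they cannot collide with anything read before stage $j-2$.

Each exploration reads at most $Ah^4$ labels, with mean at most $Ch^2$. It keeps at most $Ah^2$ exits, with mean between $4\rho$ and $C$. Selection never looks at the labels in the selected cones. We can therefore apply Chernoff's bound to each successive round of explorations. Except with probability $C\exp[-c\rho n/(Ah^2)]$, this gives

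$$
|O|+\sum_i|U_i|\le C_1nh^2\quad\text{and}\quad\text{stage }j\text{ keeps at least }2\rho n\text{ exits}. \tag{D4}
$$

Let $S_i$ count the tips of family $i$ whose certificate collides with $O$, with another vertex of $U_i$, or with $U_{i'}$ for some $i'<i$. Set $S_i=0$ if $|O|+\sum_{i'<i}|U_{i'}|>C_1nh^2$. Write $\mathbb E_i$ for expectation given the earlier families. By Lemma 10,

$$
\mathbb E_iS_i\le Cnh^3/N+CAh^5/N\le C\epsilon_0\rho^2 .
$$

For $0\le x\le1/(Ah^2)$ we have $\mathbb Ee^{x\bar Y}\le1+Cx$. Take $\theta=c/(Ah^2)$ with $c$ small. Applying this bound to both generations of a family gives $\mathbb Ee^{4\theta Z}\le1+C\theta$. Since $xe^x\le e^{2x}-1$ for $x\ge0$, it follows that $\mathbb E[Ze^{2\theta Z}]\le C$. As $S_i\le Z_i$, the Cauchy–Schwarz inequality yields

$$
\mathbb E_ie^{\theta S_i}\le1+\theta\,\mathbb E_i[S_ie^{\theta Z_i}]\le1+\theta\sqrt{\mathbb E_iS_i\;\mathbb E[Ze^{2\theta Z}]}\le1+C\theta\rho\sqrt{\epsilon_0}.
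$$

None of these constants depends on $\epsilon_0$. Choosing $\epsilon_0$ small, we obtain

$$
\mathbb P\Big(\sum_iS_i\ge\rho n/2\Big)\le e^{-\theta\rho n/4}.
$$

The same argument with the families in reverse order handles collisions with $U_{i'}$ for $i'>i$. When both sums are below $\rho n/2$ and (D4) holds, fewer than $\rho n$ exits are spoiled. Since $\rho n/(Ah^2)\ge cQ$, this proves (D3).

Taking $j=1$ gives $\mathbb P(\mathcal L<h)\le Ce^{-cQ}$. Together with $\rho\ge ce^{-Ch\sqrt{\delta_-}}$, this is Theorem 4(a).

For Theorem 4(b), choose $h$ as in (D1). Then $h\ge(\log N)^4$ for large $N$, $\rho=1$ and $Q\asymp N\delta^{5/2}$. By (D3), the construction stops at any given stage with probability at most $Ce^{-cQ}$. Hence $\mathbb P(\mathcal L<Jh)\le CJe^{-cQ}$ for every $J\ge1$. ∎
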